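# Polynomial-Time Approximate Inference when All Intermediate Factors are Pointwise Close to Small AADDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine algebraic decision diagrams (AADDs) speed up inference when context-specific, additive or multiplicative structure is exactly present. We show that approximate structure is enough. Consider a given variable elimination plan with $T$ factors, each on at most $n$ Boolean variables, under a given variable order. Suppose every true factor, including every partial product, is within pointwise relative error $1/(20nT)$ of some AADD with $s$ nodes. Then a randomized algorithm that is told nothing about these diagrams approximates the partition function to any relative error $\zeta$, in time polynomial in the input length, $s$ and $1/\zeta$. It also yields exact samples. Unless NP = RP, for no $\kappa>0$ can the tolerance be raised to $T^{\kappa-1}$. Under the same assumption, AADDs cannot be replaced by tensor trains of polynomial rank, even at tolerance $2^{-T^{1-\kappa}}$. With smaller tolerances, the algorithm extends to finite-horizon value iteration that is entropy-regularized or has an action gap.

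## 1 Introduction

The AADDs of Sanner and McAllester [1] extend algebraic decision diagrams (ADDs) [2] by placing an affine map on every edge. Their appeal for probabilistic inference rests on two properties:

1. They can be exponentially smaller than tables and ADDs on functions with additive or multiplicative structure.
2. They are canonical, so an algorithm such as variable elimination finds this structure without being told where it is.

Both properties depend on exact equalities between subfunctions, which an arbitrarily small change of the parameters can destroy. One would like inference to be efficient whenever its intermediate factors are merely *close* to small diagrams.

The usual approach is to compress after each operation [4, 5, 6]. The difficulty is that closeness is a property of the true factors, while compression acts on the computed ones. Suppose the true factor is within $\varepsilon$ of a small diagram and the computed factor has error $\eta$. Compressing it may cost another $\eta+\varepsilon$, so the error bound becomes $2\eta+\varepsilon$. Even with an optimal compressor, this analysis needs $\varepsilon$ to be exponentially small in the number of operations.

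We remove this exponential loss. For a given plan with $T$ factors on at most $n$ variables each, pointwise relative error $\varepsilon=1/(20nT)$ suffices for a fully polynomial randomized approximation scheme (Theorem 5.1). The running time is polynomial in the size of the *best* approximating AADDs under the given variable order. Nothing is assumed about treewidth, mixing or the probability of the evidence.

Two lower bounds, both assuming NP $\ne$ RP, delimit the result. The exponent of $T$ in the tolerance is optimal (Theorem 5.2). Moreover, the exponential loss is real for a richer representation: with tensor trains in place of AADDs, inference stays hard at nearly exponentially small error (Theorem 5.3).

## 2 Approximate AADD Structure

Fix an order of the Boolean variables, which all diagrams follow. An AADD *node* $F$ is either the terminal $0$ or a test of a variable whose two branches have the form $c+bF'$. Here $0\le c\le c+b\le1$, and $b=0$ when $F'$ is the terminal. Every nonterminal node has minimum $0$ and maximum $1$. An AADD is an expression $c+bF$ with $b\ge0$, and every function has one [1, Section 2]. Its size counts all nodes, including the terminal, and never exceeds the size of an ADD for the same function.

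Fixing the first $k$ variables of an AADD leaves a subfunction

$$(1-F)\,\alpha+F\,\beta, \tag{1}$$

where $F$ is a node and $\alpha,\beta$ are the subfunction's minimum and maximum. Following a branch $c+bF'$ replaces $(F,\alpha,\beta)$ by

$$\big(F',\ (1-c)\alpha+c\beta,\ (1-c-b)\alpha+(c+b)\beta\big). \tag{2}$$

The normalization makes all coefficients of $\alpha$ and $\beta$ in (1) and (2) nonnegative.

The ADDs we construct are *layered*: every path tests every variable in the scope.

**Plans.** An *elimination plan* is a rooted tree with nodes $1,\dots,T$, numbered with children before parents. Node $t$ has a scope and a nonnegative *factor* $f_t$ on that scope. There are three kinds of node:

- At a leaf, $f_t$ is given as an AADD with rational weights.
- At a product node, $f_t=f_if_j$, and the scope is the union of the children's scopes.
- At a sum node, $f_t(x)=f_i(x,0)+f_i(x,1)$, where any one variable of the child is summed out.

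Each variable is summed out at exactly one node, and the root has empty scope. Thus $f_T=Z=\sum_xW(x)$, where $W$ is the product of the leaves. Every run of variable elimination is such a plan.

Let $n\ge1$ be the largest scope size, $N$ the bit length of the input, and $T_t$ the size of the subtree at $t$. The positive values of a leaf with a $B$-bit description lie in $[2^{-B},2^{B+1}]$. Hence all positive values of all factors lie in $[e^{-L},e^L]$ for some $L=O(N)$.

**Distance.** We measure relative error by $d(a,a')=|\ln(a/a')|$, with $d(0,0)=0$ and $d(0,a)=d(a,0)=\infty$ for $a>0$. For functions we take the maximum over all assignments. This distance satisfies the triangle inequality, and

$$d(a_1a_2,\,a_1'a_2')\le d(a_1,a_1')+d(a_2,a_2'),\qquad d(a_1+a_2,\,a_1'+a_2')\le\max_i d(a_i,a_i'). \tag{3}$$

The *$\varepsilon$-width* $w_\varepsilon(f)$ is the least $w$ with the following property. For every $k$, the subfunctions obtained by fixing the first $k$ variables of $f$ can be partitioned into at most $w$ classes of diameter at most $\varepsilon$.

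**Lemma 2.1.** *If a factor $f$ is within $\varepsilon$ of an AADD $G$ with $s$ nodes and arbitrary real weights, then $w_{3\varepsilon}(f)\le s(2L/\varepsilon+4)^2$.*

*Proof.* The values of $G$ lie in $\{0\}\cup[e^{-L-\varepsilon},e^{L+\varepsilon}]$. Split this set into at most $2L/\varepsilon+4$ cells of diameter at most $\varepsilon$. Classify each prefix by the node $F$ in (1) and the cells of $\alpha$ and $\beta$. By (3), prefixes in one class give subfunctions of $G$ within $\varepsilon$ of each other. The corresponding subfunctions of $f$ are within $3\varepsilon$. ∎

Put $\mu=1+1/\lceil(n+1)/\varepsilon\rceil$. To *round* a positive number is to round it down to an integer power of $\mu$, which moves it by at most $\varepsilon/(n+1)$. Zero is left unchanged.

**Lemma 2.2.** *A layered ADD within $\varepsilon$ of a given leaf can be computed in time polynomial in $N$ and $1/\varepsilon$.*

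*Proof.* Use triples $(F,\alpha,\beta)$ as the nodes of each layer. Start from the root's triple and generate successors by (2), rounding $\alpha$ and $\beta$ at the start and after each step. A triple passes unchanged over a variable that $F$ does not test. In the last layer, output $\alpha$.

A path meets at most $n+1$ roundings. By (3), the computed $\alpha,\beta$ stay within $\varepsilon$ of the true ones. This proves the error bound, and shows that each takes $O(n(L+1)/\varepsilon)$ values. ∎

These lemmas let us compete with the best AADDs while computing only with ADDs.

## 3 Related Work

The closest work compresses intermediate diagrams during inference. It includes APRICODD [4] and approximate AADDs [5] for value iteration, and the quantized elimination of Gogate and Domingos [6]. Mini-buckets [7] and recent tensor-train pipelines [8] do the same with other representations. These methods either fix a size budget and accept the resulting error, or fix an error and accept the resulting size. To our knowledge, none bounds both from inverse-polynomial closeness of the true factors to small diagrams.

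Other guarantees need other assumptions. Boyen and Koller [9] use mixing to contract errors. Gopalan et al. [11] exploit monotonicity of the particular functions being counted, and the rounding in Section 2 is in their tradition. The counting schemes of Arenas et al. [12] and of Meel and de Colnet [13] require an automaton or decomposable circuit as input. Bachmayr and Schneider [10] avoid error amplification by a nonexpansive truncation of tensors, but they work in the Euclidean norm.

Our algorithm borrows three ideas:

1. Its learner is a tolerant version of Angluin's algorithm [14], with the counterexample analysis of Rivest and Schapire [15]. Gavaldà and Guijarro [16] adapted such learners to ordered decision diagrams.
2. Approximate counts give a sampler, and a sampler gives better counts [17]. Approximate messages also serve as importance sampling proposals in [18].
3. Earlier stages supply the oracle for later ones, as in [12] and in the bootstrapping argument of Impagliazzo and Wigderson [19].

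The new step is the way these are joined. We learn all the true factors simultaneously, and use violated local equations as counterexamples. A violation may be charged to an *earlier* diagram, which is then repaired. This is what keeps the tolerance from growing.

## 4 Algorithms

Throughout this section $\varepsilon\le1/(18nT)$, and $e^\varepsilon$ is rational so that all comparisons are exact. We set

$$\tau=18n\varepsilon,\qquad\text{so that } T\tau\le1.$$

Algorithms may toss coins of any rational bias.

We maintain a layered ADD $h_t$ for each $f_t$. Let $g_t$ be the function obtained by applying the operation at $t$ to the children's current diagrams, and let $g_t=f_t$ at a leaf. The list $h_1,\dots,h_t$ is *consistent* if $d(h_j,g_j)\le\tau$ for all $j\le t$. Leaves receive the diagrams of Lemma 2.2, which never change.

### 4.1 Check

**Lemma 4.1.** *For a nonleaf $t$, one can decide whether $d(h_t,g_t)\le\tau$, and otherwise find a violating assignment, in time polynomial in the sizes of the diagrams.*

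*Proof.* The value $g_t(x)$ is determined by two ADDs. These are the two children at a product node, and the two restrictions of the child at a sum node. Traverse them together with $h_t$, one variable at a time, keeping one prefix for each reachable triple of nodes. Then test every reachable triple of terminals. ∎

### 4.2 Estimate

A consistent list lets us evaluate the next true factor at any single point, far more accurately than the list itself does.

**Algorithm 1:** $\mathit{Draw}(t,x)$

1. At a leaf, return $f_t(x)$.
2. At a product node, return the product of independent calls on the two children, with $x$ restricted to their scopes.
3. At a sum node with child $i$, return $0$ if $g_t(x)=0$. Otherwise choose a bit $y$ with probability $q_y=h_i(x,y)/g_t(x)$, and return $\mathit{Draw}(i,(x,y))/q_y$.

**Lemma 4.2.** *Let $h_1,\dots,h_{t-1}$ be consistent, and let $Y=\mathit{Draw}(t,x)$. Then $\mathbb E\,Y=f_t(x)$, and always*

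$$d(Y,g_t(x))\le(T_t-1)\tau. \tag{4}$$

*For $0<\zeta\le1$, the average of $O(\zeta^{-2}\log(2/\delta))$ draws is within $\zeta$ of $f_t(x)$ with probability at least $1-\delta$. If $h_1,\dots,h_t$ is consistent, then $d(f_t,h_t)\le T_t\tau$.*

*Proof.* We prove the first two claims by induction. They are trivial at leaves. For a child $i$ of $t$, the induction hypothesis and consistency put every draw within $T_i\tau$ of the corresponding value of $h_i$.

At a product node, independence gives the expectation and (3) gives (4).

At a sum node, $h_i(x,y)=0$ forces every draw at $(i,(x,y))$ to vanish, so $f_i(x,y)=0$. Bits that are never chosen thus contribute nothing, and $Y$ is unbiased. If $g_t(x)=0$, then $Y=0$ and (4) holds. Otherwise

$$Y/g_t(x)=\mathit{Draw}(i,(x,y))/h_i(x,y),$$

which gives (4).

By (4), all draws lie in $[e^{-1}g_t(x),\,e\,g_t(x)]$, so Hoeffding's inequality gives the sample bound. The mean $f_t(x)$ also satisfies (4), which gives the last claim. ∎

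From a **frozen copy** of a consistent list $h_1,\dots,h_{t-1}$ we define an oracle $\tilde f_t$. On a new query $x$, it estimates $f_t(x)$ within $\varepsilon/2$, rounds the estimate and stores it. Repeated queries receive the stored answer. Later changes to the diagrams do not affect the frozen copy.

An answer is *good* if it is within $\varepsilon$ of $f_t(x)$. Successful estimates give good answers, since rounding costs at most $\varepsilon/2$. Rounding also keeps the bit length of all answers polynomial in $N$ and $1/\varepsilon$.

### 4.3 Refine

Each nonleaf has its own learner. We describe it for a factor $f$ on $r\le n$ variables, with oracle $\tilde f$.

For $0\le k\le r$, the learner keeps prefixes $U_k\subseteq\{0,1\}^k$ and suffixes $E_k\subseteq\{0,1\}^{r-k}$. Initially $U_0$ contains the empty string and the other sets are empty. The sets only grow. Two prefixes $u,v$ of length $k$ are *separated* if

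$$d\big(\tilde f(uz),\tilde f(vz)\big)>5\varepsilon\quad\text{for some }z\in E_k.$$

The routine *Build* produces a diagram $h$ with layers $U_0,\dots,U_r$. For $k=0,\dots,r-1$, it considers each $u\in U_k$ and each bit $y$. If $uy$ is separated from every member of $U_{k+1}$, it adds $uy$ to that set. It then directs the $y$-edge of $u$ to a member of $U_{k+1}$ that is not separated from $uy$. Each terminal $u\in U_r$ gets the value $\tilde f(u)$.

A *counterexample* is an assignment $x$ with $d(h(x),\tilde f(x))>5n\varepsilon$.

**Algorithm 2:** $\mathit{Refine}(x)$, for a counterexample $x$

1. Let $u_0,\dots,u_r$ be the path of $x$ in $h$, and put $v_k=u_kx_{k+1}\cdots x_r$.
2. Find $k<r$ with $d(\tilde f(v_k),\tilde f(v_{k+1}))>5\varepsilon$.
3. Add $x_{k+2}\cdots x_r$ to $E_{k+1}$ and call *Build*.

Step 2 succeeds by the triangle inequality, because $\tilde f(v_0)=\tilde f(x)$ and $\tilde f(v_r)=h(x)$.

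**Lemma 4.3.** *Suppose $w_{3\varepsilon}(f)\le w$ and all oracle answers are good. Then $|U_k|\le w$ for all $k$ at all times, and Refine is called at most $2nw^2$ times.*

*Proof.* The members of $U_k$ are pairwise separated. The true subfunctions of separated prefixes are more than $3\varepsilon$ apart, so they lie in different classes. Hence $|U_k|\le w$.

A call to *Refine* separates $u_kx_{k+1}$ from $u_{k+1}$. These were not separated before, since an edge joined them, and they stay separated afterwards. So each call uses up a different triple in $\bigcup_{k<r}U_k\times\{0,1\}\times U_{k+1}$. There are at most $2nw^2$ such triples. ∎

### 4.4 Eliminate

**Algorithm 3:** $\mathit{Eliminate}$

For $t=1,\dots,T$:

1. If $t$ is a leaf, compute $h_t$ by Lemma 2.2. Otherwise create $\tilde f_t$ from a frozen copy of $h_1,\dots,h_{t-1}$, start a learner for $f_t$, and call *Build*.
2. While Lemma 4.1 finds a nonleaf $j\le t$ and an $x$ with $d(h_j(x),g_j(x))>\tau$:
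   - Consider three pairs of a node and an assignment: $(j,x)$, and the two pairs at which $g_j(x)$ reads a child's diagram.
   - Choose one, $(i,y)$, such that $i$ is a nonleaf and $y$ is a counterexample for its learner. If there is none, report failure.
   - Call $\mathit{Refine}(y)$ on learner $i$.

Return $h_1,\dots,h_T$.

Repairing $h_i$ may break checks that had already passed, so step 2 rechecks every $j\le t$. This does not endanger termination, because each learner's target $f_i$ never changes.

## 5 Theoretical results

We prove the guarantee first, and then its two limits.

**Theorem 5.1.** *There is a randomized algorithm that takes a plan, a number $\varepsilon\le1/(20nT)$ with $1/\varepsilon$ an integer, and $\delta>0$, and behaves as follows. If every $f_t$ is within $\varepsilon$ of some AADD with at most $s$ nodes, then with probability at least $1-\delta$ it returns ADDs $h_1,\dots,h_T$ in time $\mathrm{poly}(N,s,1/\varepsilon,\log(1/\delta))$. It is given neither $s$ nor the AADDs. Whenever it returns:*

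*(a) $d(f_t,h_t)\le20nT\varepsilon$ for every $t$.*

*(b) Any value $f_t(x)$, in particular $Z$, can be estimated within any $\zeta\in(0,1]$, with probability at least $1-\delta$, by $O(\zeta^{-2}\log(2/\delta))$ calls to Draw.*

*(c) If $Z>0$, an exact sample from $W/Z$ takes at most $e^2$ calls to Draw in expectation.*

*Proof.* Increase $\varepsilon$ by a factor of at most $10/9$ so that $e^\varepsilon$ is a rational with $O(\log(1/\varepsilon))$ bits. The conventions of Section 4 then hold, and $T\tau$ is at most the bound claimed in (a). By Lemma 2.1, all factors have $3\varepsilon$-width at most $w=s(2L/\varepsilon+4)^2$.

Run Algorithm 3. Each completed round ends with a consistent list, whatever the oracles answered. Every oracle is therefore created from a consistent list, and Lemma 4.2 applies to it. Answer the $k$th new query of the whole run with fresh randomness and failure probability $\delta/(2k^2)$. With probability at least $1-\delta$, all answers are good. Assume that they are.

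We claim that step 2 never reports failure. Suppose none of the three pairs is a counterexample. At each pair $(i,y)$ we then have

$$d(h_i(y),f_i(y))\le5n\varepsilon+\varepsilon\le6n\varepsilon.$$

For a leaf this holds by Lemma 2.2. By (3), $d(g_j(x),f_j(x))\le12n\varepsilon$. Hence $d(h_j(x),g_j(x))\le18n\varepsilon=\tau$, a contradiction.

So every pass through step 2 refines some learner. By Lemma 4.3 there are at most $2nw^2T$ passes in the entire run. Each learned diagram has at most $w$ nodes per layer, and each learner has at most $2nw^2$ suffixes. Every pass thus takes polynomial time and makes polynomially many queries. This proves the time bound.

Any returned list is consistent, so (a) and (b) follow from Lemma 4.2.

For (c), call *Draw* at the root. By (a) and consistency, $f_t$, $g_t$ and $h_t$ have the same zeros. Since $Z>0$, the call never reaches a zero, and it assigns every variable. Let $q(x)$ be the probability of the full assignment $x$. Then $q(x)>0$ whenever $W(x)>0$, and the returned value is $Y=W(x)/q(x)$. Accept $x$ with probability $Y/(e\,g_T)$, which lies in $[e^{-2},1]$ by (4). The probability of drawing and accepting $x$ is proportional to $W(x)$. ∎

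The proof uses the AADDs only through Lemma 2.1. The theorem therefore holds for every plan with $s$ replaced by $\max_tw_{3\varepsilon}(f_t)$.

The lower bounds use the theorem of Valiant and Vazirani [20]: unless NP = RP, no bounded-error polynomial-time algorithm decides satisfiability of 3-CNF formulas that have at most one solution. Below, $\varphi=C_1\wedge\dots\wedge C_m$ is such a formula, and each of its $\nu$ variables occurs in a clause. We identify formulas with their indicator functions, and write $[\cdot]$ for the indicator of a condition.

**Theorem 5.2.** *Fix $c\ge0$ and $0<\kappa<1$. Unless NP = RP, no randomized polynomial-time algorithm approximates $Z$ within a factor of $2$ on all plans whose factors are each within $n^{-c}T^{\kappa-1}$ of an AADD with $O(n)$ nodes.*

*Proof.* We evaluate $\varphi$ below the tolerance and then amplify the result. Let $\eta=1/M$ for an integer $M$ chosen later. With auxiliary bits $y_0,\dots,y_m$, take the leaves

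$$A_0=1+\eta y_0,\qquad K_j=[\,y_{j-1}=(y_j\wedge C_j(x))\,],$$

and the leaf $y_m$. Compute

$$A_j=\sum_{y_{j-1}}A_{j-1}K_j=1+\eta\,y_j\,C_1(x)\cdots C_j(x),\qquad A=\sum_{y_m}A_m\,y_m=1+\eta\varphi(x).$$

Each $A_j$ is within $\eta$ of the constant $1$. Each product is within $\eta$ of $K_j$ or of $y_m$. So every factor in this chain is within $\eta$ of a diagram of constant size.

Multiply $(\nu+3)M$ copies of $A$, built with fresh auxiliary bits, and sum out $x$ one variable at a time. Since $\varphi$ has at most one solution, each of these factors is constant except at one point at most. It therefore has an ADD with $O(\nu)$ nodes.

If $\varphi$ is unsatisfiable, then $Z=2^\nu$. Otherwise $Z\ge(1+1/M)^{(\nu+3)M}\ge2^{\nu+3}$. A factor-$2$ estimate distinguishes the two cases.

Finally, $\nu\le n\le\nu+2$ and $M\le T=O(m\nu M)$. Hence

$$n^{-c}T^{\kappa-1}\ \ge\ \eta\cdot\frac{M^\kappa}{O(m\nu)\,(\nu+2)^c}.$$

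This is at least $\eta$ when $M$ is a sufficiently large polynomial in $m\nu$. ∎

A *nonnegative tensor train* of rank $r$ is a function $\alpha^{\top}M_1(x_1)\cdots M_n(x_n)\beta$ with nonnegative vectors and nonnegative $r\times r$ matrices, following the fixed variable order. Ranks add under sums and multiply under products. They do not increase when a variable is fixed or summed out.

By (2), a nonnegative AADD with $s$ nodes is such a train of rank at most $2s$. If all factors of a plan have small rank *exactly*, then minimizing the train after each operation computes $Z$ with polynomially many arithmetic operations [21]. One might therefore expect Theorem 5.1 to extend to tensor trains. It does not.

**Theorem 5.3.** *Fix $0<\kappa<1$. Unless NP = RP, no randomized polynomial-time algorithm approximates $Z$ within a factor of $2$ on all plans whose factors are each within $2^{-T^{1-\kappa}}$ of a nonnegative tensor train of rank at most $T$.*

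*Proof.* Repeat clauses so that $m$ is a power of two, and let $p(x)$ be the fraction of clauses that $x$ satisfies. Put $\Lambda=2^{\nu+4}$, and let $k$ be chosen later.

The variables are a bit $z$, bits $u_1,\dots,u_\nu$, and one block for each $i\le\nu$ and $l\le k$. Block $(i,l)$ holds a clause index $j^{il}$ in binary, followed by an assignment $x^{il}\in\{0,1\}^\nu$. The order begins with $z$. It continues, for each $i$ in turn, with $u_i$ and then blocks $(i,1),\dots,(i,k)$.

*First phase.* For each block take the leaf

$$\tfrac1m\big[\,z=0\ \text{ or }\ (x^{il}_i=u_i\text{ and }C_{j^{il}}(x^{il}))\,\big],$$

which has an ADD with $O(m)$ nodes. Summing out its clause index gives

$$1-z+z\,[x^{il}_i=u_i]\,p(x^{il}).$$

Multiply these results together, multiply by the leaf $\Lambda^z$, and sum out $z$. We obtain $1+\Lambda P$, where

$$P(u,x)=\prod_{i,l}[x^{il}_i=u_i]\;p(x^{il}).$$

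Every factor so far has rank $O(m)$ exactly, and so does $P$. Indeed, a train needs only to carry $z$ and the current $u_i$ between blocks, and $O(m)$ further states inside a block.

The key property is that

$$\varphi(u)=0\quad\Longrightarrow\quad P(u,x)\le(1-1/m)^k\ \text{ for all }x. \tag{5}$$

This is clear if $\varphi$ is unsatisfiable. Otherwise let $x^*$ be the solution and choose $i$ with $u_i\ne x_i^*$. In each of the $k$ blocks $(i,l)$, either the indicator vanishes or $x^{il}\ne x^*$. In the second case $p(x^{il})\le1-1/m$.

*Second phase.* For each variable $x^{il}_r$ in turn, multiply by the leaf $[x^{il}_r=u_r]$ and sum out $x^{il}_r$. Each factor in this phase equals $1+\Lambda P'$, possibly times one equality indicator. Here $P'$ is $P$ with some variables $x^{il}_r$ replaced by $u_r$.

If $\varphi$ is satisfiable, then by (5) the function $1+\Lambda P'$ is within $\Lambda e^{-k/m}$ of

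$$1+\Lambda\,[u=x^*]\,P'(x^*,\cdot).$$

This has rank $O(m)$, because $[u=x^*]$ has rank one and $P'(x^*,\cdot)$ is a restriction of $P$. If $\varphi$ is unsatisfiable, the constant $1$ is an equally good approximation. An equality indicator at most doubles the rank.

*Third phase.* The remaining factor depends only on $u$ and is within $\Lambda e^{-k/m}$ of $1+\Lambda\varphi(u)$. Sum out $u$ one bit at a time. By (3), each factor stays within the same distance of a train of rank at most two.

We have $k\le T=O(k\nu(\nu+\log m))$. Take $k$ to be a sufficiently large polynomial in $m\nu$. Then all ranks are at most $T$, and $\Lambda e^{-k/m}\le2^{-T^{1-\kappa}}$.

If $\varphi$ is unsatisfiable, then $Z\le2^{\nu+1}$. Otherwise $Z\ge\Lambda=2^{\nu+4}$. A factor-$2$ estimate distinguishes the two cases. ∎

## 6 Applications

### 6.1 Bayes nets

Take as leaves the conditional probability tables of a Bayes net, restricted to the evidence. Then $Z$ is the probability of the evidence and $W/Z$ is the posterior. Under its hypothesis, Theorem 5.1 estimates the first to any relative error and samples the second exactly, however unlikely the evidence is.

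In particular, the structure that AADDs exploit survives perturbation.

**Corollary 6.1.** *Suppose all factors of a plan have exact AADDs with at most $s$ nodes. Replace each leaf by any rational AADD within $1/(20nT^2)$ of it. Then Theorem 5.1 applies to the new plan with the same $s$ and $\varepsilon=1/(20nT)$. The original leaves need not be known.*

*Proof.* By (3), each factor moves by at most the sum of the changes at its leaves. ∎

Exact inference cannot offer such a guarantee unless P = P$^{\#\mathrm P}$. To see this, take one chain $A=1+\eta\varphi$ from the proof of Theorem 5.2, now with an arbitrary 3-CNF formula, and sum out $x$. Set $\eta=1/(20nT)$. Every factor is within $\eta$ of a diagram of constant size, yet $Z=2^\nu+\eta\sum_x\varphi(x)$ is #P-hard to compute.

### 6.2 Markov decision processes

Consider an MDP with states $x\in\{0,1\}^\nu$, action set $\mathcal A$, discount $\gamma\le1$ and horizon $H$. Under action $a$, the next-state bits are conditionally independent, and $x_i'=1$ with probability $p_{a,i}(x)$. These probabilities and the rewards $R_a$ are given as rational AADDs. Primed and unprimed variables are interleaved in the order.

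For a temperature $0<\theta\le1$, put $\max_\theta(\alpha,\beta)=\theta\ln(e^{\alpha/\theta}+e^{\beta/\theta})$, and let $\max_0=\max$. Structured value iteration [3, 1] starts from $V=0$ and repeats the following backup $H$ times:

1. For each $a$, start from $G=V(x')$ and eliminate each $x_i'$ by
$$G\leftarrow p_{a,i}\,G|_{x_i'=1}+(1-p_{a,i})\,G|_{x_i'=0}.$$
2. Put $Q_a=R_a+\gamma G$.
3. Combine the $Q_a$ one at a time with $\max_\theta$ to obtain the new $V$.

Let $f_1,\dots,f_T$ be all the functions produced, and let $n=2\nu$. We assume that the rewards and all $f_t$ take values in $[0,1]$. In this subsection, distance means the largest *absolute* difference.

**Theorem 6.2.** *Suppose each $f_t$ is within $\varepsilon$ of an AADD with at most $s$ nodes, and one of the following holds:*

*(i) $\theta>0$ and $\varepsilon\le\theta/(400n^2T^3)$.*

*(ii) $\theta=0$, any two $Q$-values at the same state and stage are equal or differ by at least $\Delta$, and $\varepsilon\le\Delta/(40nT)$.*

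*Then, with probability at least $1-\delta$ and in time $\mathrm{poly}(N,T,s,1/\varepsilon,\log(1/\delta))$, one can compute ADDs within $19nT\varepsilon$ of all $f_t$. They define a policy whose $H$-step value is within $\varepsilon+\theta H\ln|\mathcal A|$ of optimal from every state.*

*Proof.* We run Algorithm 3 with a different oracle.

Lemmas 2.1 and 2.2 hold for absolute error, with evenly spaced cells and grid points. The proofs are the same, since (1) and (2) are convex combinations. Replace each $p_{a,i}$ and $R_a$ by a $[0,1]$-valued ADD within $\varepsilon$, and use these to define $g_t$. Lemma 4.1 now traverses at most four diagrams. Lemma 4.3 is unchanged.

For each of the three operations, if the values read from the children are within $\lambda$ of the truth, then $g_t(x)$ is within $\lambda+\varepsilon$ of $f_t(x)$. This has two consequences. First, a consistent list has error at most

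$$T(\tau+\varepsilon)\le\rho:=19nT\varepsilon.$$

Second, if none of the pairs examined in step 2 is a counterexample, then $|h_j(x)-g_j(x)|\le13n\varepsilon$. This is below $\tau$, with room to evaluate $\max_\theta$ numerically. The proof of Theorem 5.1 thus applies once we can estimate $f_t(x)$ within $\varepsilon$ from a consistent list $h_1,\dots,h_{t-1}$.

To do so, walk down from $(t,x)$ until the initial function $V=0$ is reached:

- At an elimination step, draw $x_i'$ with its true probability.
- At a reward step, collect $R_a(x)$ and discount the remainder by $\gamma$.
- At a $\max_\theta$ step with $\theta>0$, choose argument $i$ with probability $q_i\propto e^{h_i(x)/\theta}$, and collect $\theta$ times the entropy $\mathrm{Ent}(q)$. If $\theta=0$, choose an argument with the larger $h_i(x)$.

The first two kinds of step introduce no bias. In case (ii) neither does the third, because $2\rho<\Delta$.

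In case (i), let $q^*_i\propto e^{f_i(x)/\theta}$. For a step with arguments $f_1,f_2$ we have the identity

$$\max\nolimits_\theta(f_1,f_2)=\sum_iq_if_i+\theta\,\mathrm{Ent}(q)+\theta\,\mathrm{KL}(q\|q^*).$$

So the step loses $\theta\,\mathrm{KL}(q\|q^*)$. Put $\xi_i=(h_i(x)-f_i(x))/\theta$, so that $|\xi_i|\le\rho/\theta$. Hoeffding's lemma gives

$$\mathrm{KL}(q\|q^*)=\ln\mathbb E_q\,e^{-(\xi-\mathbb E_q\xi)}\le\rho^2/(2\theta^2).$$

This second-order loss is the same effect that makes soft policy iteration converge quadratically near the optimum [22].

The expected total collected is therefore at most $f_t(x)$, and falls short of it by at most $T\rho^2/(2\theta)<\varepsilon/2$. Every total lies in $[0,2T]$. Polynomially many walks at polynomial precision keep the sampling, numerical and rounding errors below the remaining $\varepsilon/2$. This gives the oracle.

Finally, the walk from the last value function simulates a policy. Each action corresponds to one sequence of binary choices, so the expected entropy terms add up to at most $\theta\ln|\mathcal A|$ per stage. Since $\max_\theta\ge\max$, the last value function is at least the optimal $H$-step value. The bound on the policy follows. ∎

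## 7 Concluding Remarks

We have shown that, for a given plan and variable order, variable elimination can exploit AADD structure that holds only up to pointwise relative error $1/(20nT)$, without being told what the structure is. Unless NP = RP, the exponent of $T$ cannot be improved, and tensor trains of polynomial rank admit no comparable guarantee. Decision diagrams allow every local equation to be checked at all assignments at once, and our algorithm depends on that check.

The results are theoretical. The polynomials have high degree, we report no experiments, and we do not address how to find a good plan or order. Two questions remain open: whether Theorem 5.1 can be made deterministic, and whether Theorem 6.2 holds for the ordinary maximum without an action gap.
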